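# Incremental Formulations with Few Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental formulation of a union of $n$ polyhedra with identical recession cones uses $n-1$ binary variables and reproduces every SOS1 branching with a two-leaf tree. We determine how many integer variables are needed, in the worst case over such unions, when a tree that branches on these variables may have $L$ leaves. For fixed $k$, the answer is $(1+o(1))(k!\,n)^{1/k}$ if $L=2k$ and $(1+o(1))(k!\,n/2)^{1/k}$ if $L=2k+1$. The upper bound comes from a locally ideal binary formulation whose trees branch on sums of at most two variables. The lower bound allows general integer variables, arbitrary convex relaxations and arbitrary convex disjunctions on the integer variables. With variable branching alone, we come within two variables of the optimum for $L\le5$ and within a constant factor for every fixed $L$.

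*Keywords:* Mixed Integer Programming, Disjunctive Programming, Formulations, Branch-and-Bound

## 1. Introduction

A choice among $n$ ordered alternatives is commonly modeled in Mixed Integer Programming (MIP) by the set $D^n:=\Delta^n\cap\{0,1\}^n$, where $\Delta^n:=\{y\in\mathbb R^n_+:\sum_{i=1}^n y_i=1\}$. An effective way to branch on such a choice is the SOS1 scheme of Beale and Tomlin [1], which picks an index $t$ and imposes

$$y_i=0\ \ \forall\, i>t\qquad\text{or}\qquad y_i=0\ \ \forall\, i\le t. \tag{1}$$

Yıldız and Vielma [2, Proposition 3.3] gave an *incremental formulation* for any union of $n$ polyhedra with identical recession cones in which (1) is obtained by branching on one variable. Their formulation is *locally ideal*, that is, the extreme points of its LP relaxation satisfy the integrality requirements. However, it has $n-1$ binary variables. The binary encoding has only $\lceil\log_2 n\rceil$, but it can require branching on all of them to solve a problem that one SOS1 branching settles [2, Proposition 2.1].

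Three lines of work explore the ground between these extremes. The first keeps the number of integer variables logarithmic, as in [3], and tries to improve the branching. The zig-zag formulation of Huchette and Vielma [4] does so for piecewise linear functions with general integer variables, at the price of weaker subproblem relaxations than those of the incremental formulation. The second compares binarizations of an integer variable through split closures [5] or sequential convexification [6]. The third interpolates between the two encodings. The hierarchy in [2, Section 4] has $h+n/2^h-1$ variables at level $h$, which is linear in $n$ for fixed $h$. Outside MIP, multi-component bitmap indexes [7] and the compact order encoding for satisfiability [8] write an index with $k$ digits and encode each digit incrementally. Transferred to MIP, this device reproduces (1) with $2k$ leaves and about $kn^{1/k}$ binary variables. Optimality results for bitmap encodings appear in [9], but we know of no lower bound on this trade-off for general formulations.

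In Section 2, we show that reproducing (1) with $2k$ leaves requires at least $(k!\,n)^{1/k}-(k+3)/2$ integer variables in any formulation of $D^n$, under any branching scheme on those variables. Section 3 contains our main result, Theorem 3.4. For each fixed number of leaves, it gives a locally ideal formulation of every union treated in [2] that attains the lower bound asymptotically by branching on sums of at most two variables. This improves on the digit construction by the factor $k/(k!)^{1/k}$, which is $\sqrt2$ for $k=2$ and tends to $\mathrm e$. Section 4 treats ordinary variable branching.

Throughout, $[n]:=\{1,\dots,n\}$, $[0]:=\emptyset$, and $e^{i,n}$ is the $i$th unit vector of $\mathbb R^n$. We consider $n\ge2$ polyhedra

$$P_i=\operatorname{conv}\{v_i^j\}_{j=0}^{V_i-1}+\operatorname{cone}\{r^l\}_{l=0}^{R-1}\subseteq\mathbb R^d,\qquad i\in[n], \tag{2}$$

where we assume $V_i\ge2$ by repeating a point if necessary. For $S\subseteq[n]$, we let $P(S):=\operatorname{conv}\bigcup_{i\in S}P_i$.

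## 2. Integer Variables and Branch-and-Bound

We begin with deliberately broad definitions. A *formulation* of $\bigcup_{i=1}^nP_i$ with $m$ integer variables is a convex set $Q\subseteq\mathbb R^d\times\mathbb R^{d'}\times\mathbb R^m$ such that

$$\bigcup_{i=1}^nP_i=\{x:\ (x,z,u)\in Q\text{ for some }z\in\mathbb R^{d'},\ u\in\mathbb Z^m\}.$$

There is no limit on the number of constraints or of continuous variables.

We describe a branch-and-bound *tree* by its *leaves*. These are convex sets $C\subseteq\mathbb R^m$ that together contain every $u\in\mathbb Z^m$ occurring in a point of $Q$. The relaxation at the leaf $C$ is $\{(x,z,u)\in Q:u\in C\}$. This covers variable branching, split disjunctions and multi-way branching on $u$. It does not cover branching or cuts that involve the continuous variables.

A tree *separates at* $t\in[n-1]$ if the relaxation at each leaf projects into $P([t])$ or into $P([n]\setminus[t])$. Each leaf is then at least as strong as one of the two SOS1 subproblems. A formulation is *$L$-incremental* if, for every $t\in[n-1]$, some tree with at most $L$ leaves separates at $t$.

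For $L\ge2$, let $M(n,L)$ be the least $m$ such that every family (2) has an $L$-incremental formulation with at most $m$ integer variables. The formulation of [2] shows that $M(n,2)\le n-1$. With $k:=\lfloor L/2\rfloor$, we will compare $M(n,L)$ with

$$\nu(n,L):=\begin{cases}(k!\,n)^{1/k}&\text{if }L=2k,\\ (k!\,n/2)^{1/k}&\text{if }L=2k+1.\end{cases}$$

The lower bound rests on a statement about point sets. Given $b^1,\dots,b^n\in\mathbb R^m$ and a nonempty $S\subseteq[n]$, let

$$Y(S):=\Big\{y\in\Delta^n:\ \sum_{i=1}^ny_ib^i\in\operatorname{conv}\{b^i\}_{i\in S}\Big\}.$$

We call $S$ *left of $t$* if every $y\in Y(S)$ is supported in $[t]$, and *right of $t$* if every $y\in Y(S)$ is supported in $[n]\setminus[t]$. The proof of the next lemma turns such sets into faces and then applies the standard triangular criterion for linear independence of polynomials [10].

**Lemma 2.1.** *Suppose that, for every $t\in[n-1]$, the set $[n]$ is covered by at most $L$ sets, each of which is left or right of $t$. Then, for all integers $p,q\ge0$ with $p+q=L-1$,*

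$$n\le\binom{m+p}{p}+\binom{m+q}{q}-1. \tag{3}$$

*Proof.* Let $B:=\operatorname{conv}\{b^i\}_{i=1}^n$, fix $t$, and let $S$ be left of $t$. Let $F$ be the smallest face of $B$ that contains $\bar b:=|S|^{-1}\sum_{i\in S}b^i$. Then $b^i\in F$ for all $i\in S$. Since $\bar b$ lies in the relative interior of $F$, we can write $\bar b=\sum_iy_ib^i$ with $y\in\Delta^n$ and $y_i>0$ whenever $b^i\in F$. This $y$ belongs to $Y(S)$, so $b^i\notin F$ for all $i>t$. Every face of a polytope is exposed. Hence some affine function $\varphi_S$ vanishes at $b^i$ for all $i\in S$ and is positive at $b^i$ for all $i>t$.

Because $e^{i,n}\in Y(S)$ for $i\in S$, sets that are right of $t$ do not meet $[t]$. The left sets of the cover therefore cover $[t]$. The product $\Phi_t$ of their functions $\varphi_S$ satisfies

$$\Phi_t(b^i)=0\ \ \forall\, i\le t,\qquad \Phi_t(b^i)>0\ \ \forall\, i>t,$$

and its degree is at most the number of left sets.

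The polynomials $1,\Phi_1,\dots,\Phi_{n-1}$ are linearly independent, since their values at $b^1,\dots,b^n$ form a triangular matrix with positive diagonal. The polynomials of degree at most $p$ in $m$ variables form a space of dimension $\binom{m+p}{p}$. Thus at most $\binom{m+p}{p}-1$ indices $t$ have a cover with at most $p$ left sets. By symmetry, at most $\binom{m+q}{q}-1$ indices have a cover with at most $q$ right sets. As $(p+1)+(q+1)>L$, each of the $n-1$ indices is of one of these two kinds. This gives (3). □

One might suspect that separation asks for more than a solver needs. We therefore also consider the test problem of [2],

$$\min\Big\{\Big|\sum_{i=1}^na_iy_i\Big|:\ y\in D^n\Big\}, \tag{4}$$

where $a_1<\dots<a_n$ are nonzero integers. Given a formulation of $D^n$, a tree *solves* (4) if $|\sum_ia_iy_i|\ge\min_i|a_i|$ throughout the relaxation at every leaf. The same bound holds for this requirement.

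**Proposition 2.2.** *Let $L\ge2$ and $k=\lfloor L/2\rfloor$. Suppose that $Q$ has $m$ integer variables and is one of the following.*

1. *An $L$-incremental formulation of $D^n$, where $P_i=\{e^{i,n}\}$, or of the SOS2 constraint, where $P_i=\operatorname{conv}\{e^{i,n+1},e^{i+1,n+1}\}$.*
2. *A formulation of $D^n$ such that, for every choice of $a$, some tree with at most $L$ leaves solves (4).*

*Then (3) holds for all integers $p,q\ge0$ with $p+q=L-1$. In particular,*

$$m\ge\nu(n,L)-\frac{k+3}{2}. \tag{5}$$

*Proof.* Let $\bar x^i:=e^{i,n}$ for $D^n$ and $\bar x^i:=(e^{i,n+1}+e^{i+1,n+1})/2$ for SOS2. Choose $(\bar x^i,\bar z^i,b^i)\in Q$ with $b^i\in\mathbb Z^m$ for each $i$. For a leaf $C$, let $S_C:=\{i:b^i\in C\}$. These sets cover $[n]$, and we discard the empty ones. By the convexity of $Q$ and $C$,

$$\sum_{i=1}^ny_i(\bar x^i,\bar z^i,b^i)\ \text{ belongs to the relaxation at $C$ for every }y\in Y(S_C). \tag{6}$$

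In Case 1, take a tree that separates at $t$. For both families and all $y\in\Delta^n$, the point $\sum_iy_i\bar x^i$ lies in $P([t])$ only if $y$ is supported in $[t]$. Likewise, it lies in $P([n]\setminus[t])$ only if $y$ is supported in $[n]\setminus[t]$. By (6), each $S_C$ is left or right of $t$, and Lemma 2.1 applies.

In Case 2, let $\varepsilon$ be the smallest positive value among the finitely many numbers $\max_{y\in Y(S)}\sum_{i\in I}y_i$, where $S,I\subseteq[n]$ and $S\neq\emptyset$. Fix an integer $K>n/(2\varepsilon)$. Given $t$, set $a_i:=i-t-K$ for $i\le t$ and $a_i:=i-t-1+K$ for $i>t$. Take a tree that solves (4), whose optimal value is $K$. By convexity, the relaxation at a leaf $C$ satisfies either $\sum_ia_iy_i\ge K$ throughout or $\sum_ia_iy_i\le-K$ throughout. Suppose the former, let $y\in Y(S_C)$, and put $\sigma:=\sum_{i\le t}y_i$. Then (6) gives

$$K\le-K\sigma+(K+n)(1-\sigma),$$

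so $\sigma\le n/(2K)<\varepsilon$. By the choice of $\varepsilon$, the maximum of $\sigma$ over $Y(S_C)$ is zero, and $S_C$ is right of $t$. In the latter case, $S_C$ is left of $t$ by the symmetric argument. Lemma 2.1 applies again.

It remains to derive (5). If $L=2k$, take $(p,q)=(k,k-1)$. Pascal's rule and the arithmetic–geometric mean inequality give

$$n\le\binom{m+k+1}{k}\le\frac{(m+(k+3)/2)^k}{k!}.$$

If $L=2k+1$, take $p=q=k$ to obtain $n\le2\binom{m+k}{k}\le2(m+(k+1)/2)^k/k!$. □

With $(p,q)=(1,0)$, Proposition 2.2 shows that $M(n,2)=n-1$. Thus no formulation of SOS2 with fewer than $n-1$ integer variables, binary or not, matches the subproblem relaxations of the incremental formulation after a single branching. At the other extreme, (3) implies $n\le2\binom{m+k}{k}\le 2(\mathrm e(1+m/k))^k$, so $m=O(\log n)$ forces $L=\Omega(\log n)$. The logarithmic branching effort found in [2] for the binary encoding is therefore shared by all formulations of $D^n$ with logarithmically many integer variables. Since the proof does not use the integrality of the $b^i$, it also applies to the control variables of the branching formulations in [11].

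## 3. Compressed Incremental Formulations

To match the lower bound, we keep the constraints of the formulation in [2], relax its $n-1$ binary variables to continuous variables $w$, and impose integrality on a few affine functions of $w$. A similar step is used with a logarithmic encoding in [12]. Given distinct *codes* $b^1,\dots,b^n\in\{0,1\}^m$, consider

$$x=v_1^0+\sum_{i=1}^{n-1}w_i\big(v_{i+1}^0-v_i^{V_i-1}\big)+\sum_{i=1}^n\sum_{j=1}^{V_i-1}\delta_i^j\big(v_i^j-v_i^0\big)+\sum_{l=0}^{R-1}\mu^lr^l, \tag{7a}$$

$$\sum_{j=1}^{V_{i+1}-1}\delta_{i+1}^j\le w_i\le\delta_i^{V_i-1},\quad\forall\, i\in[n-1], \tag{7b}$$

$$\sum_{j=1}^{V_1-1}\delta_1^j\le1,\qquad w\ge0,\quad\delta\ge0,\quad\mu\ge0, \tag{7c}$$

$$u=b^1+\sum_{i=1}^{n-1}w_i\big(b^{i+1}-b^i\big),\qquad u\in\{0,1\}^m. \tag{7d}$$

The *incremental encoding* $b^i=\sum_{j<i}e^{j,n-1}$ gives $u=w$ and recovers the formulation of [2].

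We use trees in which every inner node branches on $G(u)\le0$ or $G(u)\ge1$, where $G$ is one coordinate of $u$ or the sum of two. The *index set* of a node consists of those $i$ for which $b^i$ satisfies all branching constraints on the path to the node. We call the tree *exact* if, at every inner node, $G(b^i)\in\{0,1\}$ for all $i$ in its index set. Variable branching always produces exact trees.

We say that the codes form an *$L$-encoding* if, for every $t\in[n-1]$, there is an exact tree with at most $L$ leaves in which the index set of each leaf is either a subset of $[t]$ or an interval contained in $[n]\setminus[t]$. For instance, the incremental encoding is a 2-encoding.

**Lemma 3.1.** *For any distinct binary codes, (7) is a locally ideal formulation of $\bigcup_{i=1}^nP_i$, and the relaxation at a node of an exact tree with index set $S$ projects onto $P(S)$. If the codes form an $L$-encoding, then for every $T\subseteq[n-1]$ some exact tree with at most $(L-1)|T|+1$ leaves separates at all $t\in T$.*

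*Proof.* Put $w_0:=1$ and $w_n:=0$, and substitute

$$\lambda_i^0:=w_{i-1}-\sum_{j=1}^{V_i-1}\delta_i^j,\qquad\lambda_i^j:=\delta_i^j\ \ (j\in[V_i-2]),\qquad\lambda_i^{V_i-1}:=\delta_i^{V_i-1}-w_i.$$

As shown in [2, proof of Proposition 3.3], this is an affine bijection, preserving $x$ and $\mu$, between the solutions of (7a)–(7c) and those of

$$x=\sum_{i,j}\lambda_i^jv_i^j+\sum_l\mu^lr^l,\qquad\sum_{i,j}\lambda_i^j=1,\qquad\lambda\ge0,\quad\mu\ge0. \tag{8}$$

Let $y_i:=\sum_j\lambda_i^j=w_{i-1}-w_i$, so that $y\in\Delta^n$. Summation by parts turns the equation in (7d) into $u=\sum_iy_ib^i$. The codes are distinct vertices of the unit cube, so $u$ is binary if and only if $y\in D^n$. Hence (7) is a valid formulation. Its LP relaxation is affinely isomorphic to the product of the simplex of the $\lambda$ variables and the orthant of the $\mu$ variables. At an extreme point, $\lambda$ is a unit vector and $u$ is a code, so (7) is locally ideal.

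We claim that the relaxation at a node with index set $S$ is obtained by setting $y_i=0$ for all $i\notin S$. This holds at the root. If it holds at an inner node, then $G(u)=\sum_{i\in S}y_iG(b^i)$ there, with every $G(b^i)\in\{0,1\}$. So $G(u)\le0$ holds precisely when $y$ vanishes on the indices with $G(b^i)=1$, and $G(u)\ge1$ holds precisely when $y$ vanishes on the others. The claim follows by induction. By (8), the relaxation projects onto $P(S)$.

For the last assertion, start with the root and process the elements of $T$ in increasing order. We maintain the property that, after $t$ is processed, each leaf has an index set that is a subset of $[t]$ or an interval in $[n]\setminus[t]$. These sets partition $[n]$, so at most one of them has elements on both sides of the next index $t'$. If there is such a leaf, attach the tree for $t'$ to it. This adds at most $L-1$ leaves and preserves exactness. It also preserves the property, since an intersection of intervals is an interval. In the final tree, every leaf has its index set on one side of each $t\in T$. □

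Any initial segment of an $L$-encoding is again an $L$-encoding. The next observation reduces odd $L$ to even $L$.

**Lemma 3.2.** *If $b^1,\dots,b^n$ is an $L$-encoding, then $(b^1,0),\dots,(b^n,0),(b^1,1),\dots,(b^n,1)$ is an $(L+1)$-encoding.*

*Proof.* Branch on the new coordinate. This suffices for $t=n$. For any other $t$, attach the appropriate tree of the original encoding to the child whose index set contains $t$ and $t+1$. □

We now come to the central construction. If each of $k$ digits has its own $m/k$ variables, we obtain only about $(m/k)^k$ codes. To reach $m^k/k!$, we divide the variables into many blocks and let the digits occupy any $k$ of them. The same counting principle, for $k=2$, underlies the multipartite encoding of the at-most-one constraint by Krapivin, Przybocki and Subercaseaux [13].

The difficulty in our setting is that a test on one digit can be misled by another digit stored in the same block, and there is no spare leaf with which to correct the error. We store different digits along lines of different slopes, so that two consecutive tests on a digit are never both misled. The codes that mislead a test are then caught by later leaves of the same tree.

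**Proposition 3.3.** *For all integers $k,s\ge1$, there is a $2k$-encoding with $k(s+k-1)^2$ coordinates and at least $(ks^2)^k/k!$ codes. At most one coordinate increases from each code to the next.*

*Proof.* Let $g:=s+k-1$. A *position* is a triple

$$\pi=(\beta,\alpha,h)\in[g]\times\{0,\dots,k-1\}\times\{0,\dots,s-1\}.$$

We call $\beta$ its *block* and $\tau=(\beta,\alpha)$ its *track*. A *word* is a sequence $X=(\pi_1,\dots,\pi_k)$ of positions $\pi_j=(\beta_j,\alpha_j,h_j)$ with $\beta_1<\dots<\beta_k$. We write $\tau_j:=(\beta_j,\alpha_j)$. Tracks, positions and words are ordered lexicographically. The number of words is

$$\binom gk(ks)^k\ge\frac{(ks^2)^k}{k!}.$$

The $i$th word $X$ receives the code $b^i$ with the following binary coordinates.

- For each $\ell\in[k]$ and each track $\tau$, the coordinate $c_{\ell,\tau}$ equals 1 if and only if $\tau_\ell>\tau$.
- For each $\beta\in[g]$, $h\in[s-1]$ and $\rho\in\mathbb Z/k\mathbb Z$, the coordinate $f_{\beta,h,\rho}$ equals 1 if and only if some $j\in[k]$ satisfies $\beta_j=\beta$, $h_j\ge h$ and $\rho\equiv\alpha_j+jh\pmod k$.

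There are $gk^2+g(s-1)k=k(s+k-1)^2$ coordinates.

*The tests.* For $\ell\in[k]$ and a position $\pi=(\beta,\alpha,h)$ with track $\tau$, define

$$G_{\ell,\pi}:=\begin{cases}c_{\ell,\tau}+f_{\beta,\,h+1,\,\alpha+\ell(h+1)}&\text{if }h<s-1,\\ c_{\ell,\tau}&\text{if }h=s-1.\end{cases}$$

Let $H_{\ell,\pi}:=G_{\ell,\pi^-}$, where $\pi^-$ is the predecessor of $\pi$, and let $H_{\ell,\pi}:=1$ if $\pi$ is the first position. Consider a word $X$ such that

$$\beta_j<\beta\quad\forall\, j<\ell. \tag{9}$$

We claim that its code has the following properties.

**(A)** If $\tau_\ell\ge\tau$, then $G_{\ell,\pi}$ is the indicator of $\pi_\ell>\pi$, and $H_{\ell,\pi}$ is the indicator of $\pi_\ell\ge\pi$.

**(B)** If $\tau_\ell<\tau$, then $H_{\ell,\pi}+G_{\ell,\pi}\le1$. Moreover, both terms vanish unless $\beta_j=\beta$ for some $j>\ell$.

To prove (A), note that $\beta_\ell\ge\beta$. Together with (9), this shows that $\beta_j=\beta$ is possible only for $j=\ell$. If $\tau_\ell>\tau$, then $c_{\ell,\tau}=1$, and the $f$-term of $G_{\ell,\pi}$, if present, vanishes because $\beta_\ell\ne\beta$ or $\alpha_\ell\ne\alpha$. If $\tau_\ell=\tau$, then $c_{\ell,\tau}=0$, and $G_{\ell,\pi}$ is the indicator of $h_\ell\ge h+1$. This proves the statement about $G_{\ell,\pi}$. The statement about $H_{\ell,\pi}$ follows when $h\ge1$, since $\pi^-$ then lies on the same track. When $h=0$, the function $H_{\ell,\pi}$ is either the constant 1 or $c_{\ell,\tau^-}$, where $\tau^-$ is the predecessor of $\tau$. In both cases it equals 1, as required.

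To prove (B), note that the $c$-terms of both functions vanish. At most one index $j$ has $\beta_j=\beta$, and only this index can make an $f$-term equal to 1. It is not smaller than $\ell$, by (9). If $j=\ell$, then $\alpha_\ell\neq\alpha$ and the $f$-terms vanish. So a nonzero term requires $j>\ell$. If both functions were equal to 1, we would have

$$\alpha_j+jh\equiv\alpha+\ell h\quad\text{and}\quad\alpha_j+j(h+1)\equiv\alpha+\ell(h+1)\pmod k.$$

Subtracting gives $j\equiv\ell\pmod k$, which is impossible because $1\le\ell<j\le k$.

*The tree.* Let $X^*=(\pi_1^*,\dots,\pi_k^*)$ be the $t$th word, with blocks $\beta^*_\ell$ and tracks $\tau^*_\ell$. Write $G_\ell:=G_{\ell,\pi_\ell^*}$ and $H_\ell:=H_{\ell,\pi_\ell^*}$. The tree has $k$ stages. Stage $\ell<k$ consists of two steps.

1. Branch on $H_\ell$, make the child $H_\ell\le0$ a leaf, and continue in the other child. Skip this step if $H_\ell$ is the constant 1.
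2. Branch on $G_\ell$, make the child $G_\ell\ge1$ a leaf, and continue in the other child.

Stage $k$ branches on $G_k$ and makes both children leaves. There are at most $2k$ leaves. We call a leaf *lower* if its last constraint has the form "$\le0$", and *upper* otherwise.

We say that a word $X$ is *tied* at stage $\ell$ if $\pi_j=\pi_j^*$ for all $j<\ell$. We say that it is *early* at stage $\ell$ if $X<X^*$ and $\beta_\ell<\beta_\ell^*$. We show by induction that every tied word reaches stage $\ell$, and that every word reaching stage $\ell$ is tied or early. At stage 1 all words are tied.

Let $X$ reach stage $\ell$. Whether tied or early, it satisfies (9) with $\beta=\beta_\ell^*$. There are two cases.

Suppose first that $\tau_\ell\ge\tau_\ell^*$. Then $X$ is not early, so it is tied, and (A) applies. If $\pi_\ell<\pi_\ell^*$, then $X<X^*$ and $X$ enters the lower leaf of this stage. If $\pi_\ell>\pi_\ell^*$, then $X$ enters the upper leaf. If $\pi_\ell=\pi_\ell^*$ and $\ell<k$, then $X$ reaches stage $\ell+1$ and is tied there. If $\pi_\ell=\pi_\ell^*$ and $\ell=k$, then $X=X^*$ and it enters the lower leaf.

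Suppose next that $\tau_\ell<\tau_\ell^*$. Then $X<X^*$, whether $X$ is tied or early, and (B) applies. If $\ell=k$, there is no index $j>\ell$, so $G_k=0$ and $X$ enters the lower leaf. If $\ell<k$ and $H_\ell=0$, it also enters the lower leaf. Otherwise $H_\ell=1$, so $G_\ell=0$ and $\beta_j=\beta_\ell^*$ for some $j>\ell$. Then $X$ reaches stage $\ell+1$, and it is early there because

$$\beta_{\ell+1}\le\beta_j=\beta_\ell^*<\beta_{\ell+1}^*.$$

This completes the induction. In both cases, every test evaluated on $X$ has value 0 or 1, so the tree is exact. Lower leaves receive only words $X\le X^*$. The upper leaf of stage $\ell$ receives precisely the tied words with $\pi_\ell>\pi_\ell^*$, and these form an interval of words above $X^*$. In particular, two words $X<X'$ reach different leaves of the tree for $X^*=X$, so the codes are distinct. Hence they form a $2k$-encoding.

*Consecutive codes.* Let $X'$ be the successor of $X$, and let $\ell$ be the first index at which they differ. The $\ell$th position moves to its successor. This can raise one $f$-coordinate if the track stays the same, or one $c$-coordinate if the track changes. For $j>\ell$, the $j$th position moves from its largest possible value to the first position of a block, which raises no coordinate. □

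We can now state the main result.

**Theorem 3.4.** *Let $n,L\ge2$, $k=\lfloor L/2\rfloor$ and $\nu=\nu(n,L)$. There are codes $b^1,\dots,b^n\in\{0,1\}^m$ with $m\le(\sqrt\nu+k^{3/2})^2+1$ such that the following hold for every family of polyhedra (2).*

1. *Formulation (7) is a locally ideal formulation of $\bigcup_{i=1}^nP_i$, and the equations (7d) have $O(n+m)$ nonzero coefficients.*
2. *Formulation (7) is $L$-incremental. More generally, for every $T\subseteq[n-1]$, some tree with at most $(L-1)|T|+1$ leaves separates at all $t\in T$.*
3. *These trees branch on sums of at most two binary variables. The relaxation at each of their nodes projects onto the convex hull of the polyhedra that remain feasible there.*

*Furthermore,*

$$\nu-\frac{k+3}{2}\ \le\ M(n,L)\ \le\ \big(\sqrt\nu+k^{3/2}\big)^2+1. \tag{10}$$

*In particular, $M(n,L)=(1+o(1))\,\nu(n,L)$ as $n\to\infty$ for every fixed $L$.*

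*Proof.* Apply Proposition 3.3 with $s:=\lceil\sqrt{\nu/k}\rceil$. The encoding has at least $\nu^k/k!$ codes, and its number of coordinates is

$$k(s+k-1)^2\le k\big(\sqrt{\nu/k}+k\big)^2=\big(\sqrt\nu+k^{3/2}\big)^2.$$

If $L$ is even, then $\nu^k/k!=n$. If $L$ is odd, then $\nu^k/k!=n/2$, and we apply Lemma 3.2 at the cost of one more coordinate. In both cases the first $n$ codes form an $L$-encoding.

Along this sequence at most one coordinate increases per step, except possibly at the one step between the two copies in Lemma 3.2. So there are at most $n+m$ increases in total. Each coordinate decreases at most once more than it increases, so (7d) has $O(n+m)$ nonzero coefficients. The rest of Claims 1–3 follows from Lemma 3.1, and these claims give the upper bound in (10). The lower bound is Proposition 2.2. □

Theorem 3.4 strengthens the result of [2] in two ways. First, it covers the same unions with the same inequalities and remains locally ideal, while the number of binary variables falls from $n-1$ to about $\sqrt{2n}$ with four leaves, $\sqrt n$ with five, and $(6n)^{1/3}$ with six. Second, it shows that these numbers, including their leading constants, cannot be improved in the worst case by any formulation or any branching scheme on the integer variables.

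## 4. Encodings for Variable Branching

Most solvers branch on single variables, so we close with encodings whose trees need nothing more. Note that Lemmas 3.1 and 3.2 introduce no other kind of branching. We first consider the digit construction. The encoding and its comparison procedure are known [7, 8]. What Section 2 adds is that they are optimal up to an absolute constant over the whole range from the incremental to the binary encoding.

**Proposition 4.1.** *For every integer $k$ with $1\le k\le\log_2n$, there is a $2k$-encoding with $n$ codes and fewer than $kn^{1/k}$ coordinates whose trees use only variable branching. Moreover, $M(n,2k)\ge kn^{1/k}/(3\mathrm e)$.*

*Proof.* Let $s:=\lceil n^{1/k}\rceil$, and order the words $(h_1,\dots,h_k)\in\{0,\dots,s-1\}^k$ lexicographically. For $\ell\in[k]$ and $h\in[s-1]$, let $u_{\ell,h}$ be the indicator of $h_\ell\ge h$. There are $k(s-1)<kn^{1/k}$ coordinates.

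To separate after the word $h^*$, proceed for $\ell=1,\dots,k-1$ by splitting off the leaf $u_{\ell,h_\ell^*}=0$ and then the leaf $u_{\ell,h_\ell^*+1}=1$. Finally, branch on $u_{k,h_k^*+1}$. Skip any branching whose second index is $0$ or $s$. The words that reach stage $\ell$ are those that agree with $h^*$ in the first $\ell-1$ digits. Hence each leaf is an interval on one side of the cut, and the first $n$ words give the required encoding.

For the lower bound, take a $2k$-incremental formulation of $D^n$ with $m$ integer variables, and choose $b^1,\dots,b^n$ as in the proof of Proposition 2.2. By the midpoint argument of [14], these vectors are distinct modulo 2, since otherwise the midpoint of two distinct unit vectors would be feasible. Hence $m\ge\log_2n\ge k$. Using $k!\ge(k/\mathrm e)^k$ and (5), we obtain $kn^{1/k}/\mathrm e\le\nu(n,2k)\le m+2k\le3m$. □

For small trees, variable branching attains the lower bound almost exactly. The case $L=3$ has the same count, about $n/2$ variables, as the interval encoding of [9] and level $h=1$ of the hierarchy in [2]. The cases $L=4$ and $L=5$ use a new encoding, which Figure 1 illustrates.

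$$\left(\begin{array}{cccc|ccc|cc|c|c}
0&0&0&0&1&1&1&1&1&1&1\\
1&0&0&0&0&0&0&1&1&1&1\\
0&0&0&1&1&0&0&0&0&1&1\\
1&1&0&0&0&0&1&1&0&0&1
\end{array}\right)$$

Figure 1: The encoding of Proposition 4.2 for $m=4$. Columns are codes, and vertical lines separate the phases.

**Proposition 4.2.** *For every $m\ge1$, there is a 4-encoding with $m$ coordinates and $1+m(m+1)/2$ codes whose trees use only variable branching.*

*Proof.* For $p\in\{0,\dots,m\}$ and $q\in\{p+2,\dots,m\}\cup\{\infty\}$, define $b(p,q)\in\{0,1\}^m$ by

$$b(p,q)_j=1\iff j\le p,\ \text{ or }\ j\ge q\text{ and }j\equiv q\pmod2.$$

We call $p$ the *phase* of the code. Phase $p<m$ has $m-p$ codes and phase $m$ has one, which gives the stated total. List the phases in increasing order. Within phase $p$, list first the values $q\equiv p\pmod 2$ in increasing order, then $q=\infty$, and then the remaining values in decreasing order. Each step within phase $p$ changes one coordinate, and each coordinate $j\ge p+2$ changes exactly once during the phase. Its initial value is 1 if and only if $j\equiv p\pmod2$.

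Suppose that the $t$th code lies in phase $p$ and is not the last code, so that $p<m$. If $p\ge1$, branch on $u_p$. The child $u_p=0$ contains only codes of earlier phases and becomes a leaf. An earlier code $b(p',q)$ in the other child must have $q\le p$ and $q\equiv p\pmod2$. Its coordinate $p+1$ is therefore 0, and each of its coordinates $j\ge p+2$ has the initial value of phase $p$.

Next, branch on $u_{p+1}$. The child $u_{p+1}=1$ contains exactly the later phases, which form an interval, and becomes a leaf. The child $u_{p+1}=0$ contains phase $p$ and the surviving earlier codes. If the $t$th code ends phase $p$, this child becomes a leaf as well. Otherwise, branch on the coordinate $j\ge p+2$ in which codes $t$ and $t+1$ differ. The child in which $u_j$ has its initial value contains the surviving earlier codes and the codes of phase $p$ up to the $t$th. The other child contains the rest of phase $p$, which is an interval. The tree has at most four leaves. Since every $t$ is handled in this way, the codes are also distinct. □

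**Corollary 4.3.** *For $n\ge2$ and $2\le L\le5$, there is an $L$-encoding with $n$ codes and at most $M(n,L)+2$ coordinates whose trees use only variable branching.*

*Proof.* Let $m:=M(n,L)$, so that (3) holds. For $L=2$, use the incremental encoding. For $L=3$, (3) gives $n\le2m+1$, and Lemma 3.2 applied to the incremental encoding gives $2m+2$ codes with $m+1$ coordinates. For $L=4$, (3) gives $n\le(m^2+5m+2)/2$, and Proposition 4.2 gives $(m^2+5m+8)/2$ codes with $m+2$ coordinates. For $L=5$, (3) gives $n\le m^2+3m+1$, and Proposition 4.2 followed by Lemma 3.2 gives $m^2+3m+4$ codes with $m+2$ coordinates. □

As an example, take $n=1024$, for which the incremental formulation has 1023 binary variables. With four leaves, the digit construction uses 62 and Proposition 4.2 uses 45. By (3), no 4-incremental formulation of $D^{1024}$ has fewer than 43 integer variables.

Finally, we point out what these results leave open. For fixed $L\ge6$ and variable branching alone, we have not determined the leading constant. Proposition 4.1 and Lemma 3.2 place it within a factor $k/(k!)^{1/k}<\mathrm e$ of that in Theorem 3.4. Our tree sizes also refer to a single disjunction, and in a model with many disjunctions the overheads may multiply. Whether a solver's branching rule finds these trees, and when the smaller number of binary variables pays for the additional leaves, are questions for a computational study.
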